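# Noise First, Filter Later: Dimension Thresholds for Locally Private Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy minimax filter projects a feature vector from $D$ to $d$ dimensions and then adds Euclidean Laplace noise. The filter depends on the task, so it has to be known when the data are collected. This paper asks whether one locally private message, sent before the filter is chosen, can reproduce the output of every such filter exactly. Any finite privacy parameter is allowed for the message.

The answer depends on the dimensions. For classification with any fixed number of classes, such a message exists if and only if $D\le 2d+1$. For arbitrary tasks, it exists when $D-d<\sqrt D+1$ and does not exist once $D-d$ exceeds $\sqrt D+O(\log D)$. Given the Kakeya maximal inequality, the threshold is exactly $\sqrt D+1$, with only the case of equality left open. The constructions use random plates and random frequencies. The main lower bound rests on a new smoothing estimate for integrals of bounded functions over planes.

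## 1 Introduction

Locally private data are often collected once and used for tasks that are decided later. High-dimensional data, on the other hand, are easier to privatize after the directions irrelevant to the task have been removed. The two practices conflict, since the second requires knowing the task.

The conflict is visible in the noisy minimax filter of Hamm (2017). In the *preprocessing* approach, a data owner applies a learned filter $U^Tx$ and adds noise with density proportional to $e^{-\epsilon|\xi|/2}$ on $\mathbb R^d$. In the *postprocessing* approach, she adds the corresponding noise in $\mathbb R^D$, and the filter is applied afterwards. Hamm compared the two experimentally and related the difference to the data distribution.

For orthogonal projections of the unit ball, the noise in the two outputs has characteristic functions
$$(1+4|\eta|^2/\epsilon^2)^{-(d+1)/2}\quad\text{and}\quad(1+4|\eta|^2/\epsilon^2)^{-(D+1)/2}.$$
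Postprocessing is therefore preprocessing with extra independent noise. Its advantage is that the owner's message does not depend on $U$.

Can a better first step keep this advantage and lose nothing? The owner may use any locally private mechanism, with a larger privacy parameter if necessary. An analyst who later chooses $U$ must be able to turn the message into a sample with exactly the law of $U^Tx+\xi$. The message would then be at least as useful as preprocessing for every filter, data distribution and loss.

The contributions of the paper are the following.

- For classifiers with a fixed number of classes, this is possible exactly when $D\le 2d+1$.
- For arbitrary tasks, it is possible when $(D-d-1)^2<D$. For small $\epsilon$ the privacy parameter grows only by a factor that depends on the dimensions.
- The second threshold is optimal up to an additive $O(\log D)$ in $D-d$. Under the Kakeya maximal inequality, no mechanism exists when $(D-d-1)^2>D$.
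- Under the same inequality, the paper finds the sharp decay exponent, $k(k-1)/(D+k-1)$, for the maximal $k$-plane integrals of the high-frequency part of a bounded function.

Sec. 2 reviews related work and Sec. 3 states the results. Sec. 4 constructs the mechanisms, Sec. 5 proves the lower bounds, and Sec. 6 concludes.

## 2 Related work

Comparing mechanisms by simulation goes back to Blackwell (1953). For a binary input, randomized response simulates every locally private mechanism with the same parameter (Kairouz et al., 2016). Universal optimality holds for a count (Ghosh et al., 2009) but fails for richer queries (Brenner and Nissim, 2014). For finite alphabets, Nam et al. (2026) study the Blackwell order of locally private channels, and Zhang (2026) finds the worst-case value lost by one release that serves unknown tasks. On a finite alphabet, randomized response with a large enough parameter simulates all $\epsilon$-private mechanisms. The obstruction in this paper is thus specific to continuous data.

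Cheng et al. (2022) design task-aware encoders for local privacy, and Dufraiche et al. (2026) learn from a single task-agnostic release. Edmonds et al. (2020) showed that factorization through Hilbert space governs the local estimation of linear queries. The same principle underlies the threshold $2d+1$. Those works concern losses or estimation from many users, whereas here each user's output distribution must be reproduced exactly.

The lower bounds draw on the theory of Besicovitch sets. Falconer (1980) bounded $k$-plane integrals by an $L^2$ argument. Bourgain (1991) combined that argument with Kakeya estimates, and Oberlin (2007) simplified Bourgain's recursion using the X-ray transform. Lemma 7 below adapts this recursion. Hong et al. (2026) combine Bourgain's scheme with the sharp Kakeya inequality to obtain continuous projections of bounded densities. These applications need only some positive decay exponent, and that scheme gives $(k-1)/(D-k+1)$. The present problem requires the best exponent, and the new step that yields it is Lemma 5.

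## 3 Filter-Independent Mechanisms

### 3.1 Formulation

Let $\mathcal X$ be the closed unit ball of $\mathbb R^D$. Fix $1\le d<D$ and $\epsilon>0$, and put $k=D-d$ and $\alpha=\epsilon/2$.

A *mechanism* is a Markov kernel $M$ from $\mathcal X$ to a standard Borel space. It is *$\epsilon'$-private* if $M(S|x)\le e^{\epsilon'}M(S|x')$ for all $S,x,x'$ (Duchi et al., 2013). It *simulates* a mechanism $Q$ if $Q=T\circ M$ for some Markov kernel $T$, called the decoder.

For a $D\times d$ matrix $U$ with orthonormal columns, the preprocessing mechanism is $Q_U:x\mapsto U^Tx+\xi$. The noise $\xi$ has density
$$\varphi(y)\propto e^{-\alpha|y|},\qquad \hat\varphi(\eta)=(1+|\eta|^2/\alpha^2)^{-(d+1)/2}.$$
Each $Q_U$ is $\epsilon$-private. Two quantities are studied, with $\inf\emptyset=\infty$.

- $\epsilon_\infty$ is the infimum of the $\epsilon'$ for which one $\epsilon'$-private mechanism simulates every $Q_U$.
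- $\epsilon_N$ is the same infimum for the mechanisms $h\circ Q_U$, over all $U$ and all measurable classifiers $h:\mathbb R^d\to\{1,\dots,N\}$.

Clearly $\epsilon_2\le\epsilon_3\le\dots\le\epsilon_\infty$.

### 3.2 Notes on risks

Simulation is equivalent to a comparison of expected risks. If $M$ simulates $h\circ Q_U$, it attains the same risk for every data distribution and loss. Conversely, the $N$-valued mechanisms simulated by a private $M$ form a convex set, which is compact under pointwise convergence by weak-$*$ compactness of the decoders. If $h\circ Q_U$ lies outside this set, a separating hyperplane gives a finitely supported distribution and a loss for which $h\circ Q_U$ strictly beats every classifier based on $M$.

### 3.3 Main results

**Theorem 1.** *For every $\epsilon>0$ and $N\ge2$, $\epsilon_N<\infty$ if and only if $D\le2d+1$.*

One part of the next theorem uses the Kakeya maximal inequality in $\mathbb R^n$. It states that, for every $\iota>0$,
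$$\|\mathcal K_\delta F\|_{L^n(S^{n-1})}\le C_{n,\iota}\,\delta^{-\iota}\|F\|_{L^n(\mathbb R^n)},\qquad 0<\delta\le1, \tag{K$_n$}$$
where $\mathcal K_\delta F(e)$ is the largest average of $|F|$ over a tube of length $1$, radius $\delta$ and direction $e$. Hong et al. (2026) report that it follows in all dimensions from a recent OpenAI preprint. It is treated here as a hypothesis, and only part (c) depends on it.

**Theorem 2.** *Let $\epsilon>0$.*

*(a) If $k<\sqrt D+1$, then $\epsilon_\infty<\infty$. Moreover, $\epsilon_\infty\le C_D\,\epsilon$ for all sufficiently small $\epsilon$.*

*(b) If $D\ge2^{11}$ and $k\ge\sqrt D+\log_2D+6$, then $\epsilon_\infty=\infty$.*

*(c) If $k>\sqrt D+1$ and $(\mathrm K_{d+1})$ holds, then $\epsilon_\infty=\infty$.*

*In cases (b) and (c), $\epsilon_N\ge c\log N-C$ with $c>0$ and $C$ independent of $N$.*

The threshold comes from the exponent
$$\gamma=\frac{k(k-1)}{D+k-1},$$
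since $\gamma-1$ has the sign of $(k-1)^2-D$.

Throughout, $r$ and $\sigma$ range over the dyadic numbers $1,\frac12,\frac14,\dots$. Implicit constants may depend on $D,d,\epsilon$ and on fixed auxiliary exponents, but not on $r,\sigma,U,h$ or $x$. Random subspaces are uniformly distributed, and $P_V$ is the orthogonal projection onto $V$. For a unit vector $e\in\mathbb R^n$ and a random $m$-dimensional subspace $V$ with $m<n$,
$$\Pr(|P_Ve|\le t)\asymp t^m,\qquad 0<t\le1. \tag{1}$$

## 4 Construction of the Mechanisms

The difficulty is the cusp of $\varphi$ at the origin. This section first treats smooth mechanisms and then simulates the cusp one scale at a time.

### 4.1 Simple case: smooth mechanisms

**Lemma 3.** *Consider a family of mechanisms $R(y,x)\nu(dy)$, where both $R$ and the probability measure $\nu$ may vary within the family. Suppose that for $|x|\le3/2$, $\int R(y,x)\nu(dy)=1$ and the $x$-derivatives of $R$ of orders $1,\dots,D+1$ are bounded by $L$. Suppose also that $R\ge c>0$ on $\mathcal X$. Then one mechanism with a finite privacy parameter simulates the whole family. The parameter is $O_D(L/c)$ as $L/c\to0$.*

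**Proof.** Multiply $R(y,x)-R(y,0)$ by a smooth cutoff that equals $1$ on $\mathcal X$ and is supported in $|x|<3/2$. A real Fourier expansion on $[-2,2]^D$ gives, on $\mathcal X$,
$$R(y,x)=R(y,0)+\sum_{l\ge1}a_l(y)e_l(x).$$
Here $|e_l|\le1$, $\int a_l\,d\nu=0$ and $|a_l|\le A_l$. The numbers $A_l>0$ are common to the family, and $A=\sum A_l=O_D(L)$.

If $A\le c/2$, the owner draws $l$ with probability $A_l/A$ and sends it with a sign $s$ of mean $(A/c)e_l(x)$. The decoder samples from the $\nu$-density $R(y,0)+sc\,a_l(y)/A_l\ge0$. This proves the last claim.

In general, let $\|z\|=\sum A_l|z_l|$ and $e(x)=(e_l(x))_l$. Fix a small $\tau>0$ and choose $n$ with $\tau_n:=\sum_{l>n}A_l\le\tau$. The owner forms a vector $Z$ as follows.

1. Its first $n$ coordinates, called the head, are unbiased roundings of the $e_l(x)$ to adjacent points of $\tau\mathbb Z$.
2. She draws $l>n$ with probability $A_l/\tau_n$ and a sign $s$ of mean $e_l(x)$. She sets $Z_l=s\tau_n/A_l$ and all other coordinates to zero.

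Then $EZ=e(x)$, and $\|Z-e(x)\|=O(\tau)$ for either sign.

Only finitely many heads can occur as $x$ ranges over $\mathcal X$. With probability $\tau$, the owner replaces the head and the sign by a uniformly chosen possible pair. Given $l$, every pair now has probability bounded below, so the resulting vector $\tilde Z$ is private with a finite parameter.

We have $E\tilde Z=(1-\tau)e(x)+\tau\bar z$ for a fixed $\bar z$. The vector $Z'=(\tilde Z-\tau\bar z)/(1-\tau)$ is unbiased, and it always lies within $O(\tau)$ of $e(x')$ for some $x'\in\mathcal X$. For small $\tau$, the function $R(y,0)+\sum a_l(y)Z'_l$ is therefore a probability density with respect to $\nu$. Its mean is $R(y,x)$, and the decoder samples from it. ∎

### 4.2 Splitting the Laplace density

Choose a smooth radial $\varrho$, supported in $\frac18\le|\eta|\le\frac12$, with $\sum_{i\in\mathbb Z}\varrho(2^i\eta)=1$ for $\eta\ne0$. Define $\hat\psi_r(\eta)=\hat\varphi(\eta)\varrho(r\eta)$. Then
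$$\hat\psi_r(\eta/r)=(\alpha r)^{d+1}(\alpha^2r^2+|\eta|^2)^{-(d+1)/2}\varrho(\eta), \tag{2}$$
so $\|\hat\psi_r\|_1\lesssim r$ and $\|\nabla^i\psi_r\|_1\lesssim r^{d+1-i}$.

For a small dyadic $r_0$, put $\varphi^\sharp=\sum_{r\le r_0}\psi_r$. Then $\|\varphi^\sharp\|_\infty\lesssim r_0$, and $\varphi-\varphi^\sharp$ is the convolution of $\varphi$ with a Schwartz function. Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ for $|y|\le2$ and $0$ for $|y|\ge3$. Set
$$\varphi^\flat(y,u)=\varphi(y-u)-\zeta(y)\varphi^\sharp(y-u)=(1-\zeta(y))\varphi(y-u)+\zeta(y)(\varphi-\varphi^\sharp)(y-u).$$
The two expressions show, respectively, that
$$\varphi^\flat(y,u)\ge(e^{-\alpha}-O(r_0))\varphi(y)\quad(|u|\le1),\qquad |\nabla_u^i\varphi^\flat(y,u)|\le C_{i,r_0}\varphi(y)\quad(|u|\le\tfrac32). \tag{3}$$

Both mechanisms below are mixtures whose weights do not depend on $x$, and the chosen component is announced. The privacy parameter of such a mixture is at most the largest parameter of its components.

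### 4.3 Arbitrary tasks: random plates

This subsection proves Theorem 2(a). The owner and the decoder each select a thin plate from a common random list, and the message is informative when they select the same one. Taking the first acceptable item of a common list is the correlated sampling idea of Broder (1997).

Fix a nonzero smooth radial $g:\mathbb R^D\to[0,1]$, supported in $\mathcal X$, with $\hat g\ge0$. A rescaled self-convolution of a bump function will do. Write $\hat g(\eta)/\hat g(0)=G(|\eta|)$, and note that $G\ge\cos1$ on $[0,1]$. For a scale $r$, let $\rho=r^{(k-1)/(D+k-1)}\in[r,1]$, so that
$$r\rho^{D-1}=(r/\rho)^k,\qquad \rho^k=r^\gamma. \tag{4}$$

**The message.** A plate is a pair $(c,n)$, with $c$ uniform in $2\mathcal X$ and $n$ an independent uniform unit vector. Let $A_n=r\,nn^T+\rho(I-nn^T)$. The owner draws i.i.d. plates $(c_i,n_i)$ and uniform signs $s_i$ for $i\ge1$. She privately accepts plate $i$ with probability $g(A_{n_i}^{-1}(c_i-x))$. Let $I$ be the first accepted index.

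She sends all the plates and signs, and a bit $b\in\{\pm1\}$ of conditional mean $s_I/2$. Only $b$ depends on $x$, so the message is $(\log3)$-private.

**The signal.** Let $K=\ker U^T$. Call a plate eligible if $|P_Kn|\le r/\rho$, and let $J$ be the first eligible index.

Given $n$, a plate is accepted with a probability $v\asymp r\rho^{D-1}$ that depends on neither $x$ nor $n$. By (1) and (4), the probability $\beta$ that a plate is accepted or eligible satisfies $\beta\asymp v$. It does not depend on $x$ or $U$. An accepted plate has center $x+A_nZ$, where $Z$ has density proportional to $g$.

The signs are independent, so only the event $I=J$ contributes to the next expectation. Summing over the common index gives, for bounded $\Phi$,
$$E[b\,s_J\,\Phi(U^Tc_J)]=\tfrac12\int\Phi(U^Tx+u)\,\Theta_r(du), \tag{5}$$
where $\Theta_r(S)=(v/\beta)\Pr(n\text{ eligible},\ U^TA_nZ\in S)$.

Fix a unit vector $e\perp K$. Let $\vartheta$ be its angle with $n$, and put $\Lambda=(\cos^2\vartheta+(\rho/r)^2\sin^2\vartheta)^{1/2}\ge1$. By rotational symmetry,
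$$\hat\Theta_r(\eta)=H_r(r|\eta|),\qquad H_r(t)=(v/\beta)\,E[1_{\rm eligible}\,G(t\Lambda)].$$
The event $\sin\vartheta\le r/\rho$ implies both eligibility and $\Lambda\le\sqrt2$. Also, $\Pr(\Lambda\le s)\lesssim(sr/\rho)^{D-1}$ by (1). Since $G$ is nonnegative and Schwartz, for $\frac18\le t\le\frac12$ we get
$$H_r(t)\gtrsim(r/\rho)^{D-1},\qquad |H_r^{(i)}(t)|\lesssim_i E\Lambda^{-D}\lesssim(r/\rho)^{D-1}. \tag{6}$$

Define the real function $\kappa_r$ by $\hat\kappa_r=\hat\psi_r/\hat\Theta_r$, so that $\kappa_r*\Theta_r=\psi_r$. It does not depend on $U$. By (2) and (6), $\hat\kappa_r(\cdot/r)$ is $r^{d+1}(\rho/r)^{D-1}$ times a function in a bounded subset of $C_c^\infty$. Hence, by (4),
$$\|\kappa_r\|_1\lesssim r^{d+1}(\rho/r)^{D-1}=r^{1-\gamma}.$$

**The decoder.** Draw $\Delta$ with density $|\kappa_r|/\|\kappa_r\|_1$, and let $Y=U^Tc_J+\Delta$. Output $Y$ with probability
$$\zeta(Y)\,\frac{1+b\,s_J\operatorname{sgn}\kappa_r(\Delta)}2.$$
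Otherwise output a fresh sample from $\varphi$.

Because $c_J$ is uniform in $2\mathcal X$, the variable $Y$ has a density $q_r\lesssim1$ that does not depend on $x$. Put $p_r=4\|\kappa_r\|_1$. By (5), $p_r$ times the output density equals
$$\zeta(y)\psi_r(y-U^Tx)-\varphi(y)(\zeta*\psi_r)(U^Tx)+B_r(y),$$
where
$$0\le B_r=p_r\Big[\tfrac12\zeta q_r+\Big(1-\tfrac12\int\zeta q_r\Big)\varphi\Big]\lesssim p_r\varphi.$$

**The mixture.** Run scale $r\le r_0$ with probability $p_r$. Since $\gamma<1$, the total $P=\sum_{r\le r_0}p_r$ tends to $0$ with $r_0$. The part of $Q_U$ that remains to be simulated is
$$\varphi^\flat(y,U^Tx)+\varphi(y)(\zeta*\varphi^\sharp)(U^Tx)-\sum_{r\le r_0}B_r(y). \tag{7}$$
It has integral $1-P$ for every $x\in\mathbb R^D$. For small $r_0$, (3) shows that its ratio $R$ to $(1-P)\varphi(y)$ satisfies the hypotheses of Lemma 3, uniformly in $U$. Running the mechanism of that lemma with probability $1-P$ gives $\epsilon_\infty<\infty$.

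For $\alpha\le\frac12$, give $b$ the mean $\alpha s_I$ and take $p_r=2\|\kappa_r\|_1/\alpha$. The plate messages are then $O(\alpha)$-private. In this paragraph the constants do not depend on $\alpha$. By (2), $p_r\lesssim\alpha^dr^{1-\gamma}$ and $\|\varphi^\sharp\|_\infty\lesssim\alpha^{d+1}r_0$. Since $\varphi\asymp\alpha^d$ on the support of $\zeta$, one choice of $r_0$ gives $P\le\frac12$ and $R\ge\frac12$ for all such $\alpha$. Moreover $\|\nabla\varphi\|_\infty\lesssim\alpha^{d+1}$, and $|\nabla^i\varphi(y)|\lesssim\alpha\varphi(y)$ for $|y|\ge\frac12$ and $i\ge1$. The $x$-derivatives of $R$ are therefore $O(\alpha)$, and the last claim of Lemma 3 gives $\epsilon_\infty=O(\epsilon)$. ∎

### 4.4 Classification tasks: random frequencies

This subsection proves that $\epsilon_N<\infty$ when $D\le2d+1$. The correction for a class must be small relative to the probability of that class, however rare the class is.

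Fix $U$ and $h$. Let $\nu_c=\Pr(h(\xi)=c)$, and let $c_0$ be a class with $\nu_{c_0}\ge1/N$. Classes with $\nu_c=0$ can be ignored. Fix a smooth compactly supported cutoff $\chi$ equal to $1$ on $\mathcal X$. For $c\ne c_0$ and a scale $r$, the function to be simulated is
$$F(x)=\chi(x)\,\big((\zeta1_{h=c})*\psi_r\big)(U^Tx).$$
Since $\|\zeta1_{h=c}\|_2^2\le\|\zeta1_{h=c}\|_1\lesssim\nu_c$, the bounds following (2) give
$$\|\hat F\|_1\lesssim r\nu_c,\qquad \|\nabla^iF\|_1\lesssim\|\nabla^iF\|_2\lesssim r^{d+1-i}\sqrt{\nu_c}.$$

Let $t\in\mathbb R^D$ have density $\varpi(t)\propto(1+r|t|)^{-2D}$. Put $a=(2\pi)^{-D}|\hat F|/\varpi$ and $\omega=\arg\hat F$. Then $F(x)=E[a(t)\cos(\langle t,x\rangle+\omega(t))]$, and
$$Ea\lesssim r\nu_c,\qquad Ea^2\lesssim r^{2d+2-D}\nu_c\le r\nu_c,\qquad \sup a\lesssim r^{-D}. \tag{8}$$

Take $w=C\sqrt r$, with $C$ so large that $Ea^2\le w^2$ for all $U,h,c$. Let level $0$ be the set $\{a\le w\}$, and let level $i\ge1$ be $\{3^{i-1}w<a\le3^iw\}$. By (8), $O(1+\log(1/r))$ levels suffice for all $U,h,c$. Let $F_i$ be the contribution of level $i$ to $F$.

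**The message.** For level $i$, the owner draws $n=9^i$ frequencies $t_l$ from $\varpi$ and uniform phases $\vartheta_l$, all independent. She privately draws independent signs of means $\cos(\langle t_l,x\rangle+\vartheta_l)$. She sends the frequencies, the phases, and a bit $b$ whose conditional mean is half the majority of the signs. This is a $(\log3)$-private version of the majority random access code (see Ambainis et al., 2008).

**The decoder.** Mark each $l$ independently with probability $m(t_l)$, where $m=a/(3^iw)$ on level $i$ and $m=0$ elsewhere. Then $nEm\le Ea/w\le1$ for $i=0$, and
$$nEm\le3E[a^2;\text{level }i]/w^2\le3\qquad(i\ge1).$$
Hence $\Gamma:=\sum_{l=0}^{n-1}(1-Em)^l\ge n(1-e^{-3})/3\ge n/4$. Let $J$ be the first marked index and put $Y=b\cos(\vartheta_J-\omega(t_J))$. If no index is marked, put $Y=0$.

Given the frequencies, the marks and $\vartheta_J$, the other $n-1$ signs are independent and uniform. They tie with probability $\tau_n\ge1/(2\sqrt n)$. Averaging over $\vartheta_J$ gives
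$$EY=\frac{\tau_n\Gamma}{4\cdot3^iw}\,F_i(x).$$
The coefficient is at least $1/(32w)$. After multiplying $Y$ by a constant in $(0,1]$, we have $EY=F_i(x)/(32w)$.

If some index is marked, the decoder outputs $c$ with probability $(1+Y)/2$. In all other cases it outputs $c_0$.

**The mixture.** Give this component the weight $64w$. It contributes $F_i(x)+32w\Pr(\text{some mark})$ to class $c$. Summed over the levels, the second terms are constant in $x$ and total at most
$$32(Ea+3Ea^2/w)\lesssim\sqrt r\,\nu_c.$$

Include $N-1$ copies of each component with $r\le r_0$, and let the decoder assign one copy to each $c\ne c_0$. The weights and messages do not depend on $U$ or $h$, and the total weight $P$ tends to $0$ with $r_0$. The probability that remains for $c\ne c_0$ is
$$\int_{h=c}\varphi^\flat(y,U^Tx)\,dy-O(\sqrt{r_0})\,\nu_c,$$
where the last term is constant in $x$. The remainder for $c_0$ is $1-P$ minus the sum of these, and on $\mathcal X$ it is at least $e^{-\alpha}\nu_{c_0}-P$. By (3), Lemma 3 applies with $\nu=(\nu_c)$ once $r_0$ is small in terms of $N$. ∎

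## 5 Lower Bounds

Let $M$ be $\epsilon'$-private, and write $E_\omega$ for expectation over $\omega\sim M(\cdot|0)$. The measure $M(\cdot|x)$ has a jointly measurable density $f_\omega(x)\in[0,e^{\epsilon'}]$ with respect to $M(\cdot|0)$. Extend $f_\omega$ by zero outside $\mathcal X$. The boundedness of $f_\omega$ is the only consequence of privacy that is used.

### 5.1 Simple case: two classes

This subsection completes the proof of Theorem 1. Suppose that $k\ge d+2$ and that $M$ simulates $h\circ Q_U$ for all $U$ and all $h:\mathbb R^d\to\{\pm1\}$. Let $v(u)\propto(1-|u|^2)_+^{k/2}$ be the volume of the fiber of $\mathcal X$ over $u$.

For a continuous function $\Xi$ on $\mathbb R^d$, multiply the simulation identity for $E\,h(U^Tx+\xi)$ by $\Xi(U^Tx)$ and integrate over $\mathcal X$. Taking the supremum over $h$ gives
$$\|\varphi*(v\,\Xi)\|_1\le E_\omega\Big|\int f_\omega(x)\,\Xi(U^Tx)\,dx\Big|\qquad\text{for every }U. \tag{9}$$

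Let $\Xi$ be a centered stationary Gaussian field with spectral density $|\eta|^k1_{|\eta|\le R}$, and let $U$ be uniformly random. By Cauchy–Schwarz and polar coordinates, the mean of the right side of (9) is at most
$$\Big(E_{\omega,U}\int_{\mathbb R^d}|\hat f_\omega(U\eta)|^2|\eta|^k\,d\eta\Big)^{1/2}\asymp\big(E_\omega\|f_\omega\|_2^2\big)^{1/2}\lesssim e^{\epsilon'}.$$
With $F_y(u)=v(u)\varphi(y-u)$, the mean of the left side is
$$\sqrt{2/\pi}\int\Big(\int_{|\eta|\le R}|\hat F_y(\eta)|^2|\eta|^k\,d\eta\Big)^{1/2}dy.$$

Since $k\ge d+2$, we have $\int|\hat\varphi|^2|\eta|^k\,d\eta=\infty$. Away from the origin $\varphi$ is smooth and rapidly decreasing, so it fails to belong to the Sobolev space $H^{k/2}$ on every neighborhood of the origin. For $|y|<1$ the function $v$ is smooth and positive near $y$, and hence $F_y\notin H^{k/2}$. By monotone convergence, the mean of the left side tends to infinity with $R$. This is a contradiction. ∎

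### 5.2 Reduction to plane integrals

Let $\Psi$ be the positive multiple of $(-\Delta)^Dg$ with $\|\Psi\|_1=1$, where $\Delta$ is now the Laplacian. Put $\Psi_r=r^{-D}\Psi(\cdot/r)$. For $|f|\le1_{\mathcal X}$ and a $k$-dimensional subspace $K$, define
$$f_r=f*\Psi_r,\qquad \mathcal Mf_r(K)=\sup_{y\perp K}\Big|\int_{y+K}f_r\Big|.$$
The function $f_r$ is supported in $2\mathcal X$, bounded by $1$, and $O(1/r)$-Lipschitz. Call an exponent $s$ *admissible* if $E_K\,\mathcal Mf_r(K)\lesssim r^s$ uniformly in $f$ and $r$.

**Lemma 4.** *If some $s>1$ is admissible, then $\epsilon_N\ge\frac{s-1}{d(d+2)}\log N-O(1)$. In particular, $\epsilon_\infty=\infty$.*

**Proof.** Let $\bar\Psi_r$ be the $d$-dimensional marginal of $\Psi_r$. It is supported in $|u|\le r$ and is $O(r^{-d-1})$-Lipschitz. Since $\hat\Psi\ge0$, with $\hat\Psi\gtrsim1$ on $\frac18\le|\eta|\le1$, Parseval's identity gives $E\bar\Psi_r(\xi)\gtrsim r$.

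Let $h$ round the ball $|y|\le2$ to a net of mesh $cr^{d+2}$, and send all other points to one point of norm $3$. It takes $O(r^{-d(d+2)})$ values. For small $c$ and all $x\in\mathcal X$,
$$E\,\bar\Psi_r\big(h(U^Tx+\xi)-U^Tx\big)\gtrsim r.$$
Suppose $M$ simulates $h\circ Q_U$ with decoder $T$. Integrating over $\mathcal X$ gives
$$r\lesssim E_\omega\sum_yT(y|\omega)\int f_\omega(x)\bar\Psi_r(y-U^Tx)\,dx\le E_\omega\,\mathcal M(f_\omega*\Psi_r)(\ker U^T).$$
Averaging over $U$ yields $r\lesssim e^{\epsilon'}r^s$. Take $r\asymp N^{-1/(d(d+2))}$. ∎

No exponent larger than $\gamma$ is admissible. To see this, use the plates of Sec. 4.3 and let $f(x)$ be the mean of $s_I$ given the plates and signs. By (5) and (6),
$$E\Big[s_J\int_{c_J+K}f_r\Big]=|\mathcal X|\int\bar\Psi_r\,d\Theta_r\gtrsim r^{-d}(r/\rho)^{D-1}=r^\gamma.$$

### 5.3 Choosing a scale

Write $k=m+j$ with $m,j\ge1$, and split $K=V\oplus W$ orthogonally, with $\dim V=m$ and $\dim W=j$. Let $G_\sigma$ denote the density of $N(0,\sigma^2I)$ in the relevant space. For a function $F$ and a point $u\perp V$, define
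$$T_VF(u)=\int_VF(u+v)\,dv,\qquad S_{V,\sigma}F(u)=\|F(u+\cdot)*G_\sigma\|_{L^2(V)}.$$
By (1), $E_V\,e^{-\sigma^2|P_V\eta|^2}\lesssim(1+\sigma|\eta|)^{-m}$. Plancherel's theorem and polar coordinates then give, in any ambient dimension larger than $m$,
$$E_V\|T_VF\|_2^2\asymp\int|\hat F|^2|\eta|^{-m},\qquad E_V\|S_{V,\sigma}F\|_2^2\lesssim\int|\hat F|^2(1+\sigma|\eta|)^{-m}. \tag{10}$$
Since $|\hat f_r|\lesssim\min(1,r|\eta|)^{2D}|\hat f|$, it follows that
$$E_V\|T_Vf_r\|_2^2\lesssim r^m,\qquad E_V\|S_{V,\sigma}f_r\|_2^2\lesssim(r/\sigma)^m. \tag{11}$$
Both functions in (11) are $O(1/r)$-Lipschitz and supported in the ball of radius $2$.

For a set $A$ and an affine $j$-plane $\Pi$, define the *heavy set*
$$\mathcal H_\sigma(A,\Pi)=\{u\in\Pi:\Pr(u+\sigma Z\in A)>\theta\}.$$
Here $Z$ is a standard Gaussian vector parallel to $\Pi$, and $\theta$ is the constant of the next lemma. The lemma turns a large integral over $K$ into large heavy sets in many directions $W$, even though the integrand may change sign.

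**Lemma 5.** *Let $0<a<m$ and $\ell=\lfloor k/j\rfloor$. There is a constant $\theta>0$ with the following property. Let $F\ne0$ be a function on $\mathbb R^k$ with $|F|\le1$, supported in the ball of radius $2$. Then there is a dyadic $\sigma$ such that $w=\|F*G_\sigma\|_2^2\lesssim1$ satisfies:*

*(i) $|\int F|^2+E_V\|T_VF\|_2^2\lesssim\sigma^aw$.*

*(ii) Let $W=V^\perp$, and let sets $A_W\subset W$ be chosen measurably with $\int_{W\setminus A_W}(S_{V,\sigma}F)^2\le\theta w$. Then $|\mathcal H_\sigma(A_W,W)|\gtrsim w^{1/\ell}$ with probability at least $1/(2\ell)$ over $W$.*

**Proof.** Put $w(s)=\|F*G_s\|_2^2$, which is bounded. Choose the dyadic $\sigma$ that maximizes $\sigma^aw(\sigma)$. Since $a<m$, for every dyadic $s$,
$$\int|\hat F|^2(1+s|\eta|)^{-m}\lesssim\sum_{i\ge0}2^{-im}w(2^{-i}s)\lesssim(\sigma/s)^aw. \tag{12}$$
For $|\eta|\le1$, $\hat F(\eta)$ is the pairing of $F$ with a function in a bounded subset of $C_c^\infty$. So (12) with $s=1$ gives $|\hat F(\eta)|^2\lesssim\sigma^aw$ there. Together with (10) and $m<k$, this proves (i).

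By (10) and (12) with $s=\sigma$, we have $E_V\|S_{V,\sigma}F\|_2^2\le Cw$. Take random mutually orthogonal $j$-dimensional subspaces $W_1,\dots,W_\ell$. With probability at least $\frac12$, all of them satisfy $\|S_{V,\sigma}F\|_2^2\le2\ell Cw$. Assume this event.

Let $W$ be one of these subspaces, and let $H(u,v)$ be $F$ convolved with $G_\sigma$ along $V$ only. Then
$$\|H(u,\cdot)\|_2=S_{V,\sigma}F(u),\qquad (F*G_\sigma)(u,v)=E\,H(u+\sigma Z,v).$$
Split $H$ according to whether its first argument lies in $A_W$. The part outside $A_W$ has squared norm at most $\theta w$. For $u\notin\mathcal H_\sigma(A_W,W)$, Cauchy–Schwarz bounds the squared contribution of the other part by $\theta\,E\,H(u+\sigma Z,v)^2$. Therefore, for small $\theta$,
$$\int_{P_Wz\notin\mathcal H_\sigma(A_W,W)}|F*G_\sigma|^2\,dz\le(4\ell C+2)\theta w\le\frac w{2\ell}.$$

At least half of $w$ thus comes from points whose projections onto all the $W_i$ are heavy. Since $|F*G_\sigma(z)|\lesssim e^{-|z|}$, this gives
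$$w\lesssim\prod_{i=1}^\ell|\mathcal H_\sigma(A_{W_i},W_i)|.$$
Some factor is $\gtrsim w^{1/\ell}$. Each $W_i$ is uniformly distributed, so (ii) follows. ∎

The lemma will be applied to $F(z)=f_r(y+z)$ for $z\in K$, where $y\perp K$. Then $T_VF$ and $S_{V,\sigma}F$ are the restrictions of $T_Vf_r$ and $S_{V,\sigma}f_r$ to $y+W$. For a random $K$ and a random splitting, $V$ is uniform in $\mathbb R^D$, and given $V$, the subspace $W$ is uniform in the orthogonal complement of $V$ in $\mathbb R^D$.

### 5.4 The sharp exponent

Together with Lemma 4, the following proposition proves Theorem 2(c).

**Proposition 6.** *If $k\ge2$ and $(\mathrm K_{d+1})$ holds, then every $s<\gamma$ is admissible.*

**Proof.** Take $j=1$, $m=k-1$, $n=d+1$ and $q=2/n\le1$. Fix $0<\iota<\frac12$. With $\Pi$ ranging over the lines in $V^\perp$ parallel to $W$, put
$$X_*=\sup_\Pi\Big(\int_\Pi|T_Vf_r|^q\Big)^n,\qquad X_\sigma=\sigma^m\sup_\Pi\Big(\int_\Pi(S_{V,\sigma}f_r)^q\Big)^n.$$
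By the Lipschitz bound, averaging over parallel lines within distance $\delta=r^k$ changes each integral by $O((\delta/r)^q)$. So $(\mathrm K_n)$ and (11) give
$$EX_*\lesssim r^{m-\iota},\qquad EX_\sigma\lesssim r^{m-\iota}. \tag{13}$$

Let $p=(D+k-1)/k=2+(d-1)/k$. Suppose $\mathcal Mf_r(K)>\lambda$, where $r^k\le\lambda\le1$. Apply Lemma 5 with $a=m-\iota$ to a restriction $F$ with $|\int F|>\lambda$. Part (i) gives $\sigma\gtrsim r^{4k}$. There are two cases.

*Case 1: $\sigma^aw\le\lambda^{2-1/k}$.* By (i), $\|T_VF\|_2^2\lesssim\lambda^{2-1/k}$ with probability at least $\frac12$. Hölder's inequality gives
$$\lambda^{2d}\le\|T_VF\|_1^{2d}\le\|T_VF\|_q^2\,\|T_VF\|_2^{2(d-1)}.$$
Hence $X_*\gtrsim\lambda^p$ on that event.

*Case 2: $\sigma^aw>\lambda^{2-1/k}$.* Write $S=S_{V,\sigma}F$ and $I=\int_WS^q$. Define $\tau$ by $\tau^{2-q}I=\theta w$, and let $A_W=\{S>\tau\}$. These sets satisfy the hypothesis of (ii). Markov's inequality $|A_W|\le\tau^{-q}I$ rearranges to $I^n\gtrsim w|A_W|^d$.

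The heavy set has measure at most $|A_W|/\theta$, and it is empty unless $|A_W|\ge\theta\sigma$. So with probability at least $1/(2k)$,
$$|A_W|\gtrsim\max(\sigma,w^{1/k})\ge(\sigma^mw)^{1/(2k-1)}.$$
On that event,
$$X_\sigma\gtrsim(\sigma^mw)^{1+d/(2k-1)}\gtrsim r^{O(\iota)}\lambda^p.$$

Only $O(1+\log(1/r))$ values of $\sigma$ can occur. By (13) and Markov's inequality,
$$\Pr_K(\mathcal Mf_r>\lambda)\lesssim r^{m-O(\iota)}\lambda^{-p}.$$
Since $\mathcal Mf_r\lesssim1$, $p>1$ and $m/p=\gamma<k$, integrating in $\lambda$ gives $E\mathcal Mf_r\lesssim r^{\gamma-O(\iota)}$. ∎

### 5.5 General case without the Kakeya inequality

The hypothesis $(\mathrm K_n)$ can be avoided by giving $W$ logarithmically many dimensions. The only external input is the $k$-plane inequality of Christ (1984, Theorem A), applied to an indicator function. For a measurable $A\subset\mathbb R^n$ and a random $i$-dimensional subspace $W$ with $1\le i<n$, it states that
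$$E_W\int_{W^\perp}(T_W1_A)^{n+1}\le C_n|A|^{i+1}. \tag{14}$$

From now on $j=\lceil\log_2D\rceil+3$ and $n=d+j$. Write $A^\delta$ for the $\delta$-neighborhood of $A$.

**Lemma 7.** *Let $A\subset\mathbb R^n$ be bounded and measurable, $0<\delta\le\sigma\le1$ and $L>0$. Put $p=\frac{3(n+1)}{4(j+1)}$. For a random $j$-dimensional subspace $W$,*
$$\Pr\big(|\mathcal H_\sigma(A,\Pi)|\ge L\sigma^j\text{ for some }\Pi\parallel W\big)\lesssim\delta^{-1}\sigma^{-n}|A^\delta|\,(1+L)^{-p}.$$

**Proof.** By rescaling it suffices to treat $\sigma=1$. Choose $R$ with $\Pr(|Z|>R)\le\theta/2$. Tile $\mathbb R^n$ by unit cubes $Q$, and let $Q^*$ be the concentric ball of radius $R+\sqrt n+1$. Put $A_Q=A^\delta\cap Q^*$, so that $\sum_Q|A_Q|\lesssim|A^\delta|$.

Call $Q$ *active* if it meets $\mathcal H_\sigma(A,\Pi)$ for some $\Pi\parallel W$. The first step is to show that
$$\Pr(Q\text{ is active})\lesssim\delta^{-1}|A_Q|^4. \tag{15}$$

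Generate $W$ by a random flag $W_3\subset W_4\subset\dots\subset W_j=W$, with $\dim W_i=i$. Put $\theta_j=\theta/2$ and $\theta_{i-1}=\theta_i/(2\operatorname{diam}Q^*)$, and let
$$B_i=\{u\in W_i^\perp:T_{W_i}1_{A_Q}(u)\ge\theta_i\}.$$
If $Q$ is active, every parallel plane within $\delta$ of $\Pi$ meets $A_Q$ in volume at least $\theta/2$. Thus $|B_j|\gtrsim\delta^d$.

The function $T_{W_i}1_{A_Q}$ is a line integral of the bounded function $T_{W_{i-1}}1_{A_Q}$, and values below $\theta_{i-1}$ contribute at most $\theta_i/2$ to it. So the line over any point of $B_i$ meets $B_{i-1}$ in length $\gtrsim1$. By (14), for some $C_1\ge1$,
$$E|B_3|\lesssim|A_Q|^4,\qquad E\big[|B_i|\ \big|\ W_3,\dots,W_{i-1}\big]\le C_1|B_{i-1}|^2.$$

Condition on $W_3$ and put $t=C_2|B_3|/\delta$. We claim that $Q$ is active with conditional probability at most $jt$. This is clear if $t>1$. If $t=0$, then $|B_j|=0$ almost surely. Otherwise, Markov's inequality shows that with probability at least $1-jt$, the numbers $x_i=C_1|B_i|/t$ satisfy $x_i\le x_{i-1}^2$ for all $i$. In that case
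$$|B_j|\le x_j\le(C_1\delta/C_2)^{2^{j-3}}.$$
Since $2^{j-3}\ge d$, the cube is then inactive if $C_2$ is large. This proves the claim, and averaging over $W_3$ gives (15).

For $L<1$, the lemma follows by summing (15) over the cubes, since $|A_Q|\lesssim1$.

For $L\ge1$, put $v=L^{-(n+1)/(4(j+1))}$. Let $Y$ be the union of the cubes with $|A_Q|>v$, so that $|Y^1|\lesssim|A^\delta|/v$. By (15), some cube outside $Y$ is active with probability $\lesssim\delta^{-1}v^3|A^\delta|$.

If no such cube is active, all the heavy sets lie in $Y$. A heavy set of measure at least $L$ then forces $T_W1_{Y^1}\ge L$ on a unit ball of $W^\perp$. By (14), this has probability
$$\lesssim\min\big(1,|Y^1|^{j+1}L^{-(n+1)}\big)\le|Y^1|\,L^{-(n+1)/(j+1)}\lesssim v^3|A^\delta|.$$
Finally, $v^3=L^{-p}$. ∎

**Proposition 8.** *If $m=k-j\ge3j$, then the exponent $m(m-1)/(D+2m+1)$ is admissible.*

**Proof.** Fix $0<\lambda\le1$. For small constants $c_1,c_2>0$, chosen in this order, set
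$$\tau_\sigma^2=c_1\lambda^2\sigma^{1-m},\qquad \delta=c_2r\lambda,\qquad A_{V,\sigma}=\{S_{V,\sigma}f_r>\tau_\sigma\}\subset V^\perp.$$
Note that $\dim V^\perp=D-m=n$. By the Lipschitz bound, $S_{V,\sigma}f_r>\tau_\sigma/2$ on $A_{V,\sigma}^\delta$. So (11) gives
$$E_V|A_{V,\sigma}^\delta|\lesssim r^m\lambda^{-2}\sigma^{-1}. \tag{16}$$

Suppose $\mathcal Mf_r(K)>\lambda$, and apply Lemma 5 with $a=m-1$ to a restriction $F$ with $|\int F|>\lambda$. Part (i) gives $w\gtrsim\lambda^2\sigma^{1-m}$. It follows that $\sigma\gtrsim\lambda$, so $\sigma\ge\delta$. It also follows that the sets $\{S_{V,\sigma}F>\tau_\sigma\}$ satisfy the hypothesis of (ii).

With probability at least $1/(2\ell)$ over the splitting of $K$, some $\Pi\parallel W$ therefore has $|\mathcal H_\sigma(A_{V,\sigma},\Pi)|\ge L_\sigma\sigma^j$, where
$$L_\sigma=c\,(\mu/\sigma)^\beta,\qquad \beta=j+\frac{m-1}\ell,\qquad \mu=\lambda^{2/(\ell\beta)}.$$
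Lemma 7 and (16) now give
$$\Pr_K(\mathcal Mf_r>\lambda)\lesssim r^{m-1}\lambda^{-3}\sum_\sigma\sigma^{-(n+1)}(1+L_\sigma)^{-p}.$$

From $\ell\le k/j$ and $m\ge3j$ we get $\beta\ge(7j-1)/4$. As $j\ge4$, this implies $p\beta>n+1$. The terms of the sum thus decay geometrically on both sides of $\sigma=\mu$, and the sum is $O(\mu^{-(n+1)})$.

Also $\ell j\ge m+1$, so $\ell\beta\ge2m$ and $\mu\ge\lambda^{1/m}$. Hence
$$\Pr_K(\mathcal Mf_r>\lambda)\lesssim r^{m-1}\lambda^{-(D+2m+1)/m}.$$
Integrating in $\lambda$ proves the proposition. ∎

Under the assumptions of Theorem 2(b), $m\ge\sqrt D+2\ge3\log_2D+12\ge3j$. Moreover, $m^2-3m-1\ge D+\sqrt D-3>D$, so the exponent in Proposition 8 exceeds $1$. Lemma 4 completes the proof of Theorem 2. ∎

## 6 Conclusion

This paper determines how far the choice of a noisy linear filter can be postponed until after privatization. For a fixed number of classes, the filter may discard at most $d+1$ dimensions. For arbitrary tasks it may discard only about $\sqrt D$. Between the two thresholds each finite number of classes can be served, but the privacy parameter grows at least logarithmically in that number.

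Theorems 1 and 2(a) settle the cases $d\le2$ with no hypothesis: $\epsilon_\infty$ is finite exactly for $D\le3$ when $d=1$, and for $D\le5$ when $d=2$. Ten of the twelve pairs $(D,d)$ in Hamm's experiments have $D\ge2d+2$. In those dimensions no filter-independent private message matches preprocessing even on all binary tasks. This is a worst-case statement over data distributions and losses.

Two points remain open. The equality case $D=(k-1)^2$ is decided only for $D=4$, where Theorem 1 gives $\epsilon_\infty=\infty$. Also, the dependence of the constructions on $D$ has not been optimized, and the exact values of the finite privacy parameters are unknown.
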